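\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bnu}{\bar{\nu}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Large Loss Networks with Continuous Reservation\\ and Service Times Follow Progressive Filling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the limiting blocking probabilities of loss networks with advanced reservation when arrival rates and capacities grow in proportion to $N$. The network may have any fixed number of resources, any load, multi-unit requests, ordered lists of alternative routes, and trunk reservation of size $o(N)$. We assume that reservation times are bounded and atomless, that service times have a density and a finite mean, and that their joint law is equivalent to the product of its marginals. Each resource then acquires a cutoff, computed by progressive filling. All but a vanishing fraction of requests take the first route on their list whose cutoffs lie below their reservation time. The network reaches this state, to any given accuracy, in a time that depends neither on $N$ nor on its history. For fixed routes and a common reservation distribution independent of the service times, the limiting acceptance probabilities are max-min fair, in place of the product formula of Kelly's theorem. The results persist when reservation times are multiplied by $\epsilon_N\to0$, provided that $N\epsilon_N$ tends to infinity faster than the trunk reservation levels. The condition $N\epsilon_N\to\infty$ cannot be weakened.
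\end{abstract}

\section{Introduction}

A loss network with advanced reservation consists of several pools of reusable resources, such as the links of a communication network, the room types of a hotel, or the skill groups of a workforce. A request asks for a bundle of resources over a future interval. If the bundle is not free throughout that interval, the request may try alternatives, and it is lost when none of them fits.

\cite{LS} studied a single pool by comparing it with a system of infinite capacity. They found that, in a large system whose load equals its capacity, only the customers with the shortest reservation time are at risk. The comparison does not say who is blocked once demand exceeds capacity, or where blocked demand goes. For networks with fixed routes and no advanced reservation, this basic question is answered by the limit theorem of \cite{K86}. His proof starts from a product-form stationary distribution, which is not available here. This paper answers the question for networks with continuous reservation and service times.

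\subsection{Main results and contributions of this paper}

Arrival rates and capacities are proportional to $N$. A class-$k$ request draws a pair $(D_k,S_k)$ and asks for an interval of length $S_k$ that begins $\varphi_N(D_k)$ after its arrival. It takes the first available option on an ordered list, whose last entry is to leave. In the standard model $\varphi_N(d)=d$. We allow any nondecreasing $\varphi_N:[0,u]\to[0,u]$ in order to find out how much notice is needed. Let $m_N$ be the largest request size plus the largest trunk reservation level. Section~\ref{sec_model} gives the details. We make two assumptions.

\begin{enumerate}
\item[(A1)] Each $D_k$ takes values in $[0,u]$ and has no atoms. Each $S_k$ has a density and a finite mean. The law of $(D_k,S_k)$ has the same null sets as the product of its marginals.
\item[(A2)] $N\big(\varphi_N(d')-\varphi_N(d)\big)/m_N\to\infty$ whenever $0\le d<d'\le u$.
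\end{enumerate}

Assumption (A1) allows $D_k$ and $S_k$ to be correlated. In the standard model, (A2) says only that $m_N=o(N)$. For $\varphi_N(d)=\epsilon_Nd$ and no trunk reservation, it says that $N\epsilon_N\to\infty$.

The limit is given by \emph{progressive filling}. Serve the mean offered load in decreasing order of $d$. Send each class to its first option that uses no closed resource, and close a resource when its capacity is used up. Let $h_j$ be the value of $d$ at which resource $j$ closes, with $h_j=0$ if it never does. Let $\sigma^*(k,d)$ be the first option of class $k$ all of whose resources satisfy $h_j<d$.

\begin{theorem}\label{main}
Consider a loss network with advanced reservation that satisfies (A1) and (A2).
\begin{enumerate}[(a)]
\item For every $\eta>0$ there are $T_0,N_0<\infty$ and $\gamma>0$ with the following property. Let $N\ge N_0$ and $t\ge T_0$. With probability at least $1-e^{-\gamma N}$, whatever feasible decisions were made before time $0$, at most $\eta N$ requests with starting times in $[t,t+1]$ receive an option other than $\sigma^*(k,d)$.
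\item The steady-state probability that a class-$k$ request receives option $i$ converges to $\PP(\sigma^*(k,D_k)=i)$. Taking $i$ to be the last option gives the limiting blocking probability.
\end{enumerate}
\end{theorem}

Our second result shows that the scale $1/N$ in (A2) is the right one, and that some condition on the service distribution is needed.

\begin{theorem}\label{sharp}
Consider networks without trunk reservation.
\begin{enumerate}[(a)]
\item If $(\varphi_N)$ violates (A2), then both parts of Theorem~\ref{main} fail for some network that satisfies (A1).
\item Theorem~\ref{main}(a) fails for a network that has constant service times and satisfies all the other assumptions.
\end{enumerate}
\end{theorem}

Under (A1) and (A2), Theorem~\ref{main} changes three conclusions of the classical theory.

First, it replaces Kelly's formula. Without advanced reservation, the limiting acceptance probability of a fixed route is a \emph{product} of factors, one for each unit requested. With a common reservation distribution independent of the service times, it is a \emph{minimum} over the resources requested, and the vector of acceptance probabilities is max-min fair (Corollary~\ref{maxmin}).

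Second, classical networks with alternative routing or trunk reservation can have several long-lived regimes. Here there is exactly one, and it depends on the service times only through $\EE[S_k\mid D_k]$. For bounded trunk reservation levels, it is enough that the reservation times be spread over a growing number of interarrival times.

Third, trunk reservation of size $o(N)$ is asymptotically optimal for a classical single resource. In the standard model with advanced reservation it has no first-order effect, and it can lose an arbitrarily large fraction of the revenue (Corollary~\ref{revenue}).

The proof has two parts. A local estimate shows that a resource which keeps releasing units held by late bookers passes them on to the earliest bookers still competing for it. Such releases cannot be taken for granted in a network, since resources might take turns blocking each other's traffic. The second part excludes this by studying the minimal shift-invariant sets of fluid limits.

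\subsection{Relevant Literature}

The closest works are \cite{LS} and its journal version, \cite{CLS}, which allows general distributions. They extend the class selection policy of \cite{LR} to one resource with advanced reservation, keeping the admitted load within capacity. \cite{MT} also use an infinite-server system as a proxy for the booking profile. Other single-resource models appear in \cite{V}, \cite{CJP}, \cite{GSW} and \cite{VLB}, and \cite{LuR} treat subexponential request sizes. We know of no earlier limit theorem for the blocking probabilities of overloaded multi-resource networks with advanced reservation.

Networks without advanced reservation are surveyed by \cite{K91} and \cite{ZZ}. \cite{HK} derived their fluid dynamics for exponential service times. Multiple equilibria were found by \cite{GHK} under alternative routing and by \cite{BGZ} under admission controls. More recently, \cite{WC} obtained fluid limits for a single loss queue with general service times. \cite{Bray} showed that a lookahead of order $\log N/N$ bounds the cost of controlling an overloaded loss queue. In that model the controller foresees future events, but customers do not book ahead.

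Several of our tools are borrowed. Progressive filling is the standard algorithm for max-min fairness \citep{BG}, and with lists of alternatives it resembles the eating algorithm of \cite{BM}. The view of the booking profile as a walk with downward drift comes from \cite{LS}; we apply it to the capacitated system itself. The discrepancy in Section~\ref{sec_fluid} is a cut norm in the sense of \cite{FK}. The translation argument in Proposition~\ref{dichotomy} is modeled on the proof of the renewal theorem in \citet[Chapter XI]{F}.

\subsection{Structure of this paper}

Section~\ref{sec_model} defines the network and the filling procedure. Section~\ref{sec_analysis} proves both theorems and compares them with the classical theory. Sections~\ref{sec_rm} and~\ref{sec_price} apply them to revenue management and price competition, and Section~\ref{sec_con} lists open questions. Three routine lemmas are proved in the Appendix.

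\section{Loss Networks with Advanced Reservation}\label{sec_model}

There are $J$ resources, with capacities $C_j=\lfloor Nc_j\rfloor$ where $c_j>0$. Requests of classes $k=1,\dots,M$ arrive in independent Poisson processes on $\RR$ with rates $N\lambda_k>0$. A class-$k$ request that arrives at time $t$ independently draws $(d,s)$ from the law of $(D_k,S_k)$. It asks for the interval $[a,a+s)$, where $a=t+\varphi_N(d)$. We call $t$ its \emph{booking time}, $a$ its \emph{start} and $a+s$ its \emph{end}. Put $\Lambda=\sum_k\lambda_k$ and $\rho_k=\lambda_k\EE S_k$.

Class $k$ has options $i=1,\dots,n_k$. Option $i$ holds $A_{kij}\in\mathbb{Z}_+$ units of resource $j$ throughout the interval, and it \emph{uses} $j$ if $A_{kij}>0$. Option $n_k$ uses nothing and represents a lost request. Let $Y_j(t,b)$ be the number of units of resource $j$ held at time $b$ by requests booked strictly before $t$. Thus $Y_j(t,\cdot)$ is the booking profile at time $t$, and $Y_j(\infty,\cdot)$ is the final occupancy. Option $i$ is \emph{available} to the request above if
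\begin{equation}\label{avail}
Y_j(t,b)+A_{kij}+m_{kij}\le C_j\qquad\text{for all }b\in[a,a+s)\text{ and all $j$ that the option uses.}
\end{equation}
The trunk reservation levels $m_{kij}\ge0$ may depend on $N$, and they are zero in an uncontrolled network. Each request receives its first available option. Let $\bar A=\max\{1,\max A_{kij}\}$ and $m_N=\bar A+\max m_{kij}$. By (A2), $m_N=o(N)$. Randomly drawn lists, such as random alternative routes or rankings from a choice model, are covered by splitting classes.

A \emph{history} is any assignment of options to the requests booked before time $0$ that respects the capacities. From time $0$ on, each request receives its first available option. Theorem~\ref{main}(a) holds for all histories simultaneously.

If every request were kept from its booking time to its end, we would obtain an $M/G/\infty$ queue with finite mean holding time. That queue is almost surely empty at arbitrarily early times. Running the network forward from such times defines its \emph{steady state}.

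\paragraph{Progressive Filling.}
Write $\omega=(k,d,s)$ for a point of $\Omega=\{1,\dots,M\}\times[0,u]\times[0,\infty)$. Let $\nu$ be the measure on $\Omega$ whose class-$k$ part is $\lambda_k$ times the law of $(D_k,S_k)$. A \emph{rule} is a map $\sigma(k,d)\in\{1,\dots,n_k\}$ that is piecewise constant in $d$, with finitely many pieces. Its \emph{residual capacity} at level $H$ is
\[
c_j^\sigma(H)=c_j-\int_{\{d>H\}}s\,A_{k,\sigma(k,d),j}\,\nu(\dd\omega).
\]
This is continuous in $H$ by (A1).

We construct $\sigma^*$ downward from $d=u$, starting with no closed resources. Give each class its first option that uses no closed resource. Lower $d$ until the residual capacity of some open resource reaches zero. Close all such resources and repeat, stopping at $d=0$. There are at most $J+1$ stages. Write $c_j^*=c_j^{\sigma^*}$. The construction gives the following property.
\begin{enumerate}
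\item[(F)] For every $H\in(0,u]$, $\sigma^*(k,H)$ is the first option of class $k$ that uses no resource with $c_j^*(H)=0$. Moreover, $\sigma^*(k,\cdot)$ is constant on $(H-\delta,H]$ for some $\delta>0$.
\end{enumerate}

\section{An Asymptotic Analysis of the Network}\label{sec_analysis}

We begin with an outline. Suppose we already know how the requests with $d>H$ are routed, and that this routing does not change over time. Call these requests \emph{early} and the others \emph{late}. Early requests start and end at equal rates on each resource. A request with $d$ just below $H$ sees very few late requests that are booked to start after it. So if late requests are ending at a positive rate, the profile that it sees drifts downward from a level of at most $C_j$, and it finds room. This extends our knowledge from $H$ to some $H-\delta$. Section~\ref{sec_basic} makes this step precise. Section~\ref{sec_general} supplies the positive rate of ends and completes the induction. Both (A1) and (A2) are in force until the proof of Theorem~\ref{main} is complete.

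\subsection{Fluid Limits}\label{sec_fluid}

We label a request by $(a,\omega)$. By the displacement theorem, these labels form a Poisson process on $\RR\times\Omega$ with intensity $N\bnu$, where $\bnu=\mathrm{Leb}\otimes\nu$. Fix $\ell=\ell_N$ such that $1/\ell$ is an integer and
\begin{equation}\label{ell}
\ell\to0,\qquad N\ell/m_N\to\infty,\qquad\big(\varphi_N(d')-\varphi_N(d)\big)/\ell\to\infty\quad\text{for all }d<d'.
\end{equation}
To do so, let $N\ell/m_N$ tend to infinity slowly enough that the last condition holds for all rational pairs. Monotonicity of $\varphi_N$ then gives it for all pairs. The \emph{cells} are the intervals $I_n=(n\ell,(n+1)\ell]$, $n\in\mathbb{Z}$.

For a positive integer $L$ let $W_L=\{(a,\omega):a\le L,\ a+s>-L\}$. This set has finite $\bnu$-measure. Let $\mathcal{E}_L$ be the family of all unions of cells in $(-L,L]$ and the half-lines $(-\infty,-L]$ and $(L,\infty)$. A \emph{box} $B\subset\Omega$ is the product of one class, an interval of $d$ and an interval of $s$. It is \emph{rational} if both intervals are cut out by rational or infinite endpoints. For a configuration $\Pi$ of requests, viewed as a counting measure, define
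\[
\Delta_{L,B}=\max_{E,E'\in\mathcal{E}_L}\big|N^{-1}\Pi(G_{E,E'})-\bnu(G_{E,E'})\big|,\qquad G_{E,E'}=W_L\cap\{\omega\in B,\ a\in E,\ a+s\in E'\}.
\]

\begin{lemma}\label{conc}
For all $L$, $B$ and $\eta>0$ there is $\gamma>0$ such that the Poisson configuration satisfies $\PP(\Delta_{L,B}>\eta)\le e^{-\gamma N}$ for all large $N$.
\end{lemma}

This is the only probabilistic input to Theorem~\ref{main}(a). The maximum over $E$ and $E'$ will let us choose these sets after seeing the decisions of the network.

A \emph{run} at scale $N$ with \emph{age} $t_N$ is a configuration $\Pi$ together with an assignment of options. We require that $\Pi$ be finite on every $W_L$, with positive service times and distinct booking times. We also require that $Y_j(\infty,b)\le C_j$ for all $j$ and $b$, and that every request booked after $-t_N$ receive its first available option. Let $\Pi^i$ count the requests that receive option $i$.

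A deterministic sequence of runs, indexed by a subsequence of scales $N\to\infty$, is \emph{regular} if $t_N\to\infty$ and $\Delta_{L,B}\to0$ for all $L$ and all rational boxes $B$. It has \emph{limit} $x=(x_i)$ if $N^{-1}\Pi^i$ converges vaguely to $x_i\bnu$ for every $i$.

\begin{lemma}\label{regular}
Every regular sequence has the following properties.
\begin{enumerate}[(a)]
\item $\Delta_{L,B}\to0$ for all $L$ and all boxes $B$.
\item For all $L$ and $B$, $\ \sum_{I_n\subset(-L,L]}|\Pi(\omega\in B,\ a\in I_n)-N\ell\,\nu(B)|=o(N)$. The same holds with $a+s$ in place of $a$.
\item Some subsequence has a limit $x$, with $x_i\ge0$ and $\sum_ix_i=1$. Along any subsequence with limit $x$, $N^{-1}\Pi^i(G)\to\int_Gx_i\,\dd\bnu$ for every Borel set $G\subset W_L$ whose boundary is $\bnu$-null.
\end{enumerate}
\end{lemma}

Let $\XX$ be the set of limits of regular sequences. We give it the weak-$*$ topology of $L^\infty(\bnu)$, which is metrizable on bounded sets. Define the shift by $(T_\tau x)(a,\omega)=x(a+\tau,\omega)$. Say that $x$ \emph{follows} a rule $\sigma$ \emph{above} $H$ if $x_{\sigma(k,d)}(a,\omega)=1$ almost everywhere on $\{d>H\}$. By Lemma~\ref{regular}(c), all but $o(N)$ of the requests in $W_L$ with $d>H$ then receive option $\sigma(k,d)$.

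\begin{lemma}\label{space}
\begin{enumerate}[(a)]
\item $\XX$ is compact and invariant under all shifts, and $(\tau,x)\mapsto T_\tau x$ is continuous.
\item Suppose that $x\in\XX$ follows $\sigma$ above $H$ and that $c_j^\sigma(H)=0$. If option $i$ of class $k$ uses $j$, then $x_i=0$ almost everywhere on class $k$ with $d\le H$.
\end{enumerate}
\end{lemma}

\subsection{The Basic Case: A Resource That Keeps Releasing Capacity}\label{sec_basic}

A request with booking time $t$ and start $a$ \emph{finds $j$ clear} if $Y_j(t,b)\le C_j-m_N$ for all $b\ge a$. An option is available whenever all the resources that it uses are clear. Every request booked before $t$ starts before $a+u$, so $Y_j(t,\cdot)$ is nonincreasing from $a+u$ on. It therefore suffices to check $b\in[a,a+u]$.

\begin{proposition}\label{drift}
Let $H\in(0,u]$, $\theta>0$ and $w\in(0,1]$. There is $\delta\in(0,H)$, depending only on these numbers and the network, such that the following holds. Take a regular sequence whose limit follows a rule $\sigma$ above $H$, and a resource $j$. Let $e_n$ be the number of requests with $d\le H$ and $s>w$ that hold resource $j$ and end in $I_n$. If
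\begin{equation}\label{release}
\sum_{I_n\subset[-w,w]}(\theta N\ell-e_n)^+=o(N),
\end{equation}
then all but $o(N)$ of the requests with $|a|\le w/4$ and $d>H-\delta$ find $j$ clear.
\end{proposition}

\begin{proof}
Put $\zeta=\theta w/(12(u+1))$. Since the $D_k$ have no atoms, we can choose $\delta\in(0,H/2)$ with
\[
\kappa':=\bar A\,\nu(H-2\delta<d\le H)\le\zeta/2.
\]
Let $\kappa=\int_{\{d>H\}}A_{k,\sigma(k,d),j}\,\dd\nu$, and fix an integer $R\ge\max\{1,\kappa/\zeta\}$. All statements below are for large $N$.

Let $\beta_z$ be the number of units of $j$ held by early requests that end in $I_z$. Let $\alpha_z$ be the number of units of $j$ held by early requests that start in $I_z$, plus $\bar A$ times the number of requests with $H-2\delta<d\le H$ that start in $I_z$. Take $L=\lceil u\rceil+3$. For cells in $(-L,L]$ put
\[
\xi_z=|\alpha_z-N\ell(\kappa+\kappa')|+|\beta_z-N\ell\kappa|+(\theta N\ell-e_z)^+\,\one\{I_z\subset[-w,w]\},
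\]
and put $\xi_z=0$ for the other cells. Replacing the actual options of the early requests by $\sigma$ changes the $\alpha_z$ and $\beta_z$ in this range by $o(N)$ in total. Hence Lemma~\ref{regular}(b) and (\ref{release}) give $\sum_z\xi_z=o(N)$.

Call $n$ \emph{bad} if $\sum_{z=n}^{n+r}\xi_z>\frac{\zeta}{2}(r+1)N\ell$ for some $r\ge0$. We count bad indices by the covering argument for the one-sided maximal inequality. Take the smallest bad $n$ and a block $\{n,\dots,n+r\}$ that witnesses it. Take the smallest bad index beyond that block, and continue. The blocks are disjoint and cover all bad indices. So there are at most $2\sum_z\xi_z/(\zeta N\ell)=o(1/\ell)$ bad indices. By Lemma~\ref{regular}(b), only $o(N)$ requests with $|a|\le w/4$ start in a cell $I_{n+R}$ with $n$ bad.

Now consider a request with $|a|\le w/4$, $d>H-\delta$ and $a\in I_{n+R}$, where $n$ is not bad. Let $t$ be its booking time and put $p=n\ell$. Suppose that another request, with labels $a'$ and $d'$, starts after $p$ and is booked before $t$. By (\ref{ell}),
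\[
\varphi_N(d')>p-t=\varphi_N(d)-(a-p)\ge\varphi_N(H-\delta)-(R+1)\ell\ge\varphi_N(H-2\delta).
\]
So every such request has $d'>H-2\delta$.

Fix $b\in[a,a+u]$, and define $r$ by $b\in I_{n+r}$. Then $R\le r\le(u+1)/\ell$. Put $r'=\min\{r,\lfloor w/(2\ell)\rfloor\}$. The requests counted in $Y_j(t,b)$ are of three kinds.
\begin{enumerate}[(i)]
\item Early requests. They hold at most the final early occupancy at $b$. This equals the final early occupancy at $p$, plus the early units that start in $(p,b]$, minus the early units that end in $(p,b]$.
\item Late requests that start by time $p$. They hold at most the final late occupancy at $p$ minus $\sum_{z=n}^{n+r'-1}e_z$. Indeed, a request counted in this sum ends in $(p,b]$, within $w/2$ of $p$, and has $s>w$. It therefore holds $j$ at time $p$ and not at time $b$.
\item Late requests that start in $(p,b]$. We have just shown that they have $d'>H-2\delta$.
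\end{enumerate}
The final occupancy at $p$ is at most $C_j$, and the cells $I_n,\dots,I_{n+r'-1}$ lie in $[-w,w]$. Adding the three bounds gives
\begin{align*}
Y_j(t,b)-C_j&\le\sum_{z=n}^{n+r}\alpha_z-\sum_{z=n}^{n+r-1}\beta_z-\sum_{z=n}^{n+r'-1}e_z\\
&\le N\ell\big(\kappa+(r+1)\kappa'-r'\theta\big)+\sum_{z=n}^{n+r}\xi_z.
\end{align*}
Here $\kappa\le\zeta r$ and $(r+1)\kappa'\le\zeta r$. Also $r'\ge rw/(3(u+1))$, so $r'\theta\ge4\zeta r$. The last sum is at most $\zeta rN\ell$ because $n$ is not bad. Therefore $Y_j(t,b)-C_j\le-\zeta rN\ell\le-m_N$, by (\ref{ell}).
\end{proof}

Proposition~\ref{drift} already identifies the fluid limits that follow a single rule at all times. Let $x^*_i(a,\omega)=\one\{\sigma^*(k,d)=i\}$.

\begin{proposition}\label{constant}
If $x\in\XX$ follows a rule $\sigma$ above $0$, then $x=x^*$.
\end{proposition}

\begin{proof}
Let $H\in[0,u]$ be the least level above which $x$ follows $\sigma^*$, and suppose that $H>0$. Take a regular sequence with limit $x$ and a resource $j$ with $c_j^*(H)>0$. We claim that, for some $w,\delta>0$, all but $o(N)$ of the requests with $|a|\le w/4$ and $d>H-\delta$ find $j$ clear.

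Suppose first that $\sigma$ sends a positive $\nu$-measure of late requests to options that use $j$. For small $w$, those with $s>w$ have measure $\theta>0$. Lemma~\ref{regular}(b), applied to ends, gives (\ref{release}), and the claim follows from Proposition~\ref{drift}.

Otherwise, the total load that $\sigma$ places on $j$ is $c_j-c_j^*(H)$. A request that covers a point of $I_n$ has $a\le(n+1)\ell$ and $a+s>n\ell$. Lemma~\ref{regular}(a), applied to these sets, gives
\[
Y_j(\infty,b)\le N\big(c_j-c_j^*(H)\big)+o(N)\qquad\text{uniformly in }|b|\le u+1.
\]
Since $m_N=o(N)$, the claim holds in this case too.

Take the smallest $w$ and $\delta$ over these resources. By (F), option $\sigma^*(k,H)$ is available to all but $o(N)$ of the class-$k$ requests with $|a|\le w/4$ and $H-\delta<d\le H$. By (F) and Lemma~\ref{space}(b), only $o(N)$ of them receive an earlier option. Since $x$ does not depend on $a$, it follows $\sigma^*$ above some level below $H$. This is a contradiction.
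\end{proof}

\subsection{The General Case}\label{sec_general}

To treat limits that vary in time, we need a source of releases. We show that if a class uses its best remaining option at some time, then the resources of that option are released at a positive rate one service time later.

Fix $H\in(0,u]$, a class $k$ and an option $i$. Let $\pi=(q,q',s_0,v',v)$ range over the tuples with $0<q<q'<H$ and $0<s_0<v'<v$. Define two boxes,
\[
B_\pi=\{k\}\times[0,q]\times(v,\infty),\qquad B'_\pi=\{k\}\times(q',H]\times(s_0,v'].
\]
Requests in $B'_\pi$ give more notice and are shorter than those in $B_\pi$. Let $f_\pi$ be the density of the $s$-marginal of $\nu$ restricted to $B'_\pi$. Put
\[
g_\pi(x,a)=\frac1\Lambda\int_{B_\pi}x_i(a,\omega)\,\nu(\dd\omega),\qquad\Phi_\pi(x,b)=\int g_\pi(x,b-s)f_\pi(s)\,\dd s.
\]
The quantity $\Phi_\pi(x,0)$ is the integral of $x_i$ against a fixed function in $L^1(\bnu)$, and $\Phi_\pi(x,b)=\Phi_\pi(T_bx,0)$. Hence $\Phi_\pi$ is continuous on $\XX\times\RR$.

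\begin{lemma}\label{supply}
Let $x\in\XX$ satisfy $x_{i'}=0$ almost everywhere on class $k$ with $d\le H$, for all $i'<i$. Let $0<w\le\min\{s_0,1\}$, and suppose that $\Phi_\pi(x,b)\ge\theta>0$ for $|b|\le w$. Then (\ref{release}) holds for every regular sequence with limit $x$ and every resource $j$ used by option $i$ of class $k$.
\end{lemma}

\begin{proof}
Fix an integer $L>v+2$. A \emph{witness} is a request in $B_\pi$ that receives option $i$. Let $E_N$ be the union of the cells $I_z\subset(-L,L]$ such that a witness starts in $I_{z-1}$.

Take a request in $B'_\pi$ with start $a'\in E_N$, and a witness with start $a$ in the preceding cell. Then $a<a'<a+2\ell$. For large $N$ we have $2\ell<v-v'$ and $2\ell<\varphi_N(q')-\varphi_N(q)$. So the request is booked before the witness, and its interval lies inside that of the witness. Both are booked after $-t_N$, and $Y_j(t,b)$ is nondecreasing in $t$. Since (\ref{avail}) held for the witness, option $i$ is available to the request. By the hypothesis on earlier options,
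\begin{equation}\label{dom}
\text{all but $o(N)$ of the requests in $B'_\pi$ that start in $E_N$ receive option $i$.}
\end{equation}

Next we bound $E_N$ from below. Let $\psi\ge0$ be continuous with compact support in $(-L,L)$. The sum of $N^{-1}\psi(a)$ over all witnesses converges to $\Lambda\int\psi(a)g_\pi(x,a)\,\dd a$. By Lemma~\ref{regular}(b) and the uniform continuity of $\psi$, this sum is at most $\Lambda\int_{E_N}\psi+o(1)$. So every weak-$*$ limit point of $\one_{E_N}$ is at least $g_\pi(x,\cdot)$ almost everywhere on $(-L,L)$. The convolutions $\one_{E_N}*f_\pi$ are equicontinuous, because $f_\pi$ is integrable. They therefore converge uniformly on $[-w,w]$ along any subsequence on which $\one_{E_N}$ converges weak-$*$. It follows that
\begin{equation}\label{conv}
\liminf_{N\to\infty}\ \min_{|b|\le w}\,(\one_{E_N}*f_\pi)(b)\ge\theta.
\end{equation}

Let $E'_N$ be the union of the cells $I_n\subset[-w,w]$ with $e_n<\theta N\ell$. By Lemma~\ref{regular}(a) and (\ref{conv}), the number of requests in $B'_\pi$ that start in $E_N$ and end in $E'_N$ is
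\[
N\int_{E'_N}(\one_{E_N}*f_\pi)(b)\,\dd b+o(N)\ \ge\ \theta N\,\mathrm{Leb}(E'_N)-o(N).
\]
These requests have $d\le H$ and $s>w$. By (\ref{dom}), all but $o(N)$ of them hold resource $j$. Hence $\sum_{I_n\subset E'_N}(\theta N\ell-e_n)\le o(N)$, which is (\ref{release}).
\end{proof}

An \emph{invariant set} is a nonempty compact subset $\Gamma\subset\XX$ that is invariant under all shifts. Class $k$ \emph{takes option $i$ below $H$ in $\Gamma$} if, for some $x\in\Gamma$, the function $x_i$ is not almost everywhere zero on class $k$ with $d\le H$. Let $\sigma_\Gamma(k,H)$ be the least such $i$, or $n_k$ if there is none. This is nonincreasing in $H$, so $\sigma_\Gamma$ is a rule. It is left-continuous in $H$ because $D_k$ has no atoms.

Let $H_\Gamma\in[0,u]$ be the least level above which every $x\in\Gamma$ follows $\sigma_\Gamma$. Call class $k$ \emph{active} at $H$ if $\PP(H-\delta<D_k\le H)>0$ for all $\delta>0$.

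\begin{proposition}\label{dichotomy}
Let $\Gamma$ be an invariant set with $H=H_\Gamma>0$. Then there are a class $k$ active at $H$ and an invariant set $\Gamma'\subset\Gamma$ in which class $k$ does not take option $\sigma_\Gamma(k,H)$ below $H$.
\end{proposition}

\begin{proof}
Fix an active class $k$ and put $i=\sigma_\Gamma(k,H)$. Define the closed set
\[
K_k=\{x\in\Gamma:\Phi_\pi(x,0)=0\text{ for all }\pi\}.
\]

\emph{Step 1: outside $K_k$, the earliest late requests receive option $i$.} Let $x\in\Gamma\setminus K_k$. By continuity there are $\pi$, $\theta>0$, $w\in(0,\min\{s_0,1\}]$ and a neighborhood $V$ of $x$ in $\Gamma$ such that $\Phi_\pi\ge\theta$ on $V\times[-w,w]$. Apply Lemma~\ref{supply} and Proposition~\ref{drift} to each $y\in V$ and each resource used by option $i$. The resulting $\delta$ is the same for all $y\in V$. Class $k$ takes no earlier option below $H$ in $\Gamma$, so every $y\in V$ satisfies
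\begin{equation}\label{local}
y_i=1\quad\text{almost everywhere on class $k$ with $|a|\le w/4$ and $H-\delta<d\le H$.}
\end{equation}

\emph{Step 2: some $K_k$ is nonempty.} Suppose that $K_k$ is empty. Finitely many of the neighborhoods in Step 1 cover $\Gamma$, so (\ref{local}) holds throughout $\Gamma$ with common values of $w$ and $\delta$. Shift invariance then removes the restriction on $a$. Inactive classes have no mass just below $H$, and $\sigma_\Gamma$ is left-continuous. So if $K_k$ were empty for every active class, all of $\Gamma$ would follow $\sigma_\Gamma$ above some level below $H$. This contradicts $H=H_\Gamma$. From now on let $k$ be an active class with $K=K_k\ne\emptyset$.

\emph{Step 3: $K$ is invariant under two backward shifts.} Since $S_k$ has a density, its support contains uncountably many $s>0$ with $\PP(S_k>s)>0$. Choose two of them, $s_1<s_2$, with irrational ratio.

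Let $x\in\Gamma\setminus K$, and take $w$ and $\delta$ such that (\ref{local}) holds for $x$. Choose a new tuple $\pi$ with
\[
s_0<s_1<s_2<v'<v,\qquad\PP(S_k>v)>0,\qquad H-\delta<q<q'<H,\qquad\PP(H-\delta<D_k\le q)>0.
\]
By (A1) we have $\PP(H-\delta<D_k\le q,\ S_k>v)>0$. So (\ref{local}) bounds $g_\pi(x,\cdot)$ below by a positive constant almost everywhere on $[-w/4,w/4]$. Since $k$ is active, (A1) also shows that $f_\pi$ has positive integral over every neighborhood of $s_1$ and of $s_2$. Hence $\Phi_\pi(x,s_1)>0$ and $\Phi_\pi(x,s_2)>0$. Thus neither $T_{s_1}x$ nor $T_{s_2}x$ lies in $K$. Taking contrapositives and iterating, we obtain
\[
T_{-\tau}K\subset K\qquad\text{for all }\tau\in Q:=\{n_1s_1+n_2s_2:n_1,n_2\in\mathbb{Z}_+\}.
\]

\emph{Step 4: $K$ contains a whole orbit.} The positive multiples of $s_2$ are dense modulo $s_1$, so the distance from a real number $t$ to $Q$ tends to zero as $t\to\infty$. Take $x\in K$, and let $z$ be the limit of $T_{-n}x$ along a subsequence $n\to\infty$. Given $\tau\in\RR$, choose $\tau_n\in Q$ with $\tau_n-(n-\tau)\to0$. By Lemma~\ref{space}(a), $T_{-\tau_n}x\to T_\tau z$ along the subsequence. Hence $T_\tau z\in K$. This shows that
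\[
\Gamma'=\{z\in\Gamma:T_\tau z\in K\text{ for all }\tau\in\RR\}
\]
is nonempty. It is closed and shift invariant, so it is an invariant set.

\emph{Step 5: option $i$ is not taken in $\Gamma'$.} Let $z\in\Gamma'$, so that $\Phi_\pi(z,\cdot)\equiv0$ for every $\pi$. Take any $q\in(0,H)$ and any $v$ with $\PP(S_k<v)>0$. Since $k$ is active, (A1) lets us complete these to a tuple $\pi$ with $\int f_\pi>0$. Integrating $\Phi_\pi(z,b)$ over $b$ gives $\int g_\pi(z,a)\,\dd a=0$. So $z_i=0$ almost everywhere on $\RR\times B_\pi$. Now let $q$ increase to $H$, and let $v$ decrease to the left endpoint of the support of $S_k$. Neither $D_k$ nor $S_k$ has atoms, so $z_i=0$ almost everywhere on class $k$ with $d\le H$.
\end{proof}

We apply Proposition~\ref{dichotomy} twice, first to minimal invariant sets and then to $\XX$ itself.

\begin{proposition}\label{unique}
Every element of $\XX$ equals $x^*$.
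\end{proposition}

\begin{proof}
We may assume that $\XX$ is nonempty. By compactness and Zorn's lemma, every invariant set contains a minimal one, say $\Gamma$. Suppose that $H_\Gamma>0$. By minimality, the set $\Gamma'$ of Proposition~\ref{dichotomy} equals $\Gamma$. But an active class takes some option below $H_\Gamma$ in $\Gamma$, so by definition it takes $\sigma_\Gamma(k,H_\Gamma)$. This is a contradiction. Hence $H_\Gamma=0$, and Proposition~\ref{constant} gives $\Gamma=\{x^*\}$. Thus every invariant set contains $x^*$.

Now suppose that $H=H_\XX>0$, and take $k$ and $\Gamma'$ from Proposition~\ref{dichotomy} with $\Gamma=\XX$. Since $x^*\in\XX$, the rules $\sigma_\XX$ and $\sigma^*$ agree $\nu$-almost everywhere on $\{d>H\}$. So every $x\in\XX$ follows $\sigma^*$ above $H$. By (F) and Lemma~\ref{space}(b), class $k$ takes no option before $\sigma^*(k,H)$ below $H$ in $\XX$. Since $k$ is active, (F) also shows that it takes option $\sigma^*(k,H)$ below $H$ in $\{x^*\}$. Hence $\sigma_\XX(k,H)=\sigma^*(k,H)$. This option is taken below $H$ in $\Gamma'$, because $x^*\in\Gamma'$, which contradicts the choice of $\Gamma'$. So $H_\XX=0$, and Proposition~\ref{constant} completes the proof.
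\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
List the discrepancies $\Delta_{L,B}$ with $B$ rational as $\Delta_1,\Delta_2,\dots$. Say that a request \emph{deviates} if its option is not $\sigma^*(k,d)$. Fix $\eta>0$. We claim that there is an integer $n$ with the following property: in every run with scale at least $n$, age at least $n$ and $\Delta_1,\dots,\Delta_n\le1/n$, at most $\eta N$ requests with $a\in[0,1]$ deviate.

If not, take a counterexample for each $n$. A subsequence of these runs is regular and has a limit, which is $x^*$ by Proposition~\ref{unique}. By Lemma~\ref{regular}(c), only $o(N)$ requests with $a\in[0,1]$ deviate along this subsequence. This contradiction proves the claim.

Put $T_0=n$. For $t\ge T_0$, move the time origin to $t$. Almost surely, every history yields a run of age $t$. The discrepancies depend only on the Poisson configuration, whose law is unchanged by the shift. By Lemma~\ref{conc}, there are $\gamma>0$ and $N_0\ge n$ such that $\Delta_1,\dots,\Delta_n\le1/n$ with probability at least $1-e^{-\gamma N}$ for all $N\ge N_0$. This proves (a).

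For (b), let $Z_N$ be the number of deviating requests that start in a unit interval in steady state. By (a), $Z_N/N\to0$ in probability. Since $Z_N$ is bounded by a Poisson variable with mean $N\Lambda$, we get $\EE Z_N=o(N)$. The probability in (b) is the expected number of class-$k$ requests that start in a unit interval and receive option $i$, divided by $N\lambda_k$. It differs from $\PP(\sigma^*(k,D_k)=i)$ by at most $\EE Z_N/(N\lambda_k)$.
\end{proof}

\subsection{Discussion of the Results}

We first show that the two assumptions addressed in Theorem~\ref{sharp} cannot be dropped.

\begin{proof}[Proof of Theorem \ref{sharp}]
(a) There are $d<d'$ and $K<\infty$ such that $N(\varphi_N(d')-\varphi_N(d))\le K$ along a subsequence. Let $h=(d+d')/2$. Take one resource with $c=1$ and two classes of unit requests with $\lambda_1=\lambda_2=1$. Let $D_1$ be uniform on $(h,d')$ and $D_2$ uniform on $(d,h)$. Let the service times be exponential with mean $1$, independently of the $D_k$. The rule $\sigma^*$ accepts class $1$ and rejects class $2$.

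Since Poisson arrivals see time averages, the steady-state acceptance probability $P_k$ is the probability that an independent test request of class $k$ finds room. Give the two test requests the same interval $[0,S)$. The first is booked no later than the second, and at most $K/N$ earlier. Given the past at the first booking time, the probability that no request arrives before the second is at least $e^{-2K}$. On that event both see the same profile. Hence $P_2\ge e^{-2K}P_1$ along the subsequence. This contradicts Theorem~\ref{main}(b), and so also Theorem~\ref{main}(a), which implies it.

(b) Take one resource with $C=N$ and one class of unit requests with $\lambda=2$ and $S\equiv1$. Let $D$ be uniform on $[0,1]$ and $\varphi_N(d)=d/\sqrt N$. Then $\sigma^*$ accepts exactly the requests with $d>1/2$. Let the history reject everything. The error terms below are in probability. They use the fact that the number of starts in an interval is $2N$ times its length plus $o(N)$, uniformly within any bounded range.

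Suppose that $o(N)$ accepted requests start in $(n-\frac12,n)$, as is the case for $n=0$. Consider the requests that are booked after time $0$ and start in $[n,n+\frac12]$. If any of them is rejected, let $a$ be the latest start of a rejected one. Then at least $N$ accepted requests start in $(a-1,a+N^{-1/2})$. At most $2N(n+\frac12-a)+o(N)$ of these start outside $[n,a]$, so at least $2N(a-n)-o(N)$ start in $[n,a]$. In either case, all but $o(N)$ of the requests that start in $[n,n+\frac12]$ are accepted. At most $N$ accepted requests can start in $[n,n+1)$, so $o(N)$ of them start in $(n+\frac12,n+1)$. By induction this holds for every fixed $n$. Thus at least $N/2-o(N)$ requests deviate in each interval $[n,n+1]$, and no $T_0$ exists for $\eta<1/2$.
\end{proof}

\paragraph{Distinction from Kelly's Product Formula.}
Suppose that class $k$ has a single nonzero bundle $(A_{kj})_j$, followed by loss. Without advanced reservation or trunk reservation, \cite{K86} showed that its acceptance probability tends to $\prod_jp_j^{A_{kj}}$ for suitable $p_j\in[0,1]$.

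\begin{corollary}\label{maxmin}
Assume (A1), (A2) and fixed routes. Suppose that every $D_k$ has the law of a common variable $D$ and is independent of $S_k$. Then the steady-state acceptance probability of class $k$ tends to
\[
P_k=\min_{j:\,A_{kj}>0}\PP(D>h_j).
\]
The vector $P$ is max-min fair in $\{P\in[0,1]^M:\sum_kA_{kj}\rho_kP_k\le c_j\text{ for all }j\}$. That is, no coordinate can be raised without lowering one that is no larger.
\end{corollary}

\begin{proof}
The formula is Theorem~\ref{main}(b), and $P$ is feasible because $c_j^*(0)\ge0$. Suppose that $P_k<1$, and let $j$ attain the minimum. Then $h_j>0$, so resource $j$ closes and its constraint is tight. Every class $k'$ that uses $j$ has $P_{k'}\le\PP(D>h_j)=P_k$. Raising $P_k$ forces one of these coordinates down.
\end{proof}

For example, take two links with $c_1=c_2=1$, one class on each link and one class that uses both, each with load $1$. Kelly's equation is $p+p^2=1$, so the two-link class is accepted with probability $p^2\approx0.382$. In Corollary~\ref{maxmin} it is accepted with probability $1/2$, even when $\varphi_N(d)=d\log\log N/N$.

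\paragraph{Distinction from Networks with Several Regimes.}
Take two resources with capacity $N$ and two classes with bundles $(2,1)$ and $(1,2)$. Let $\lambda_1=\lambda_2=1$, with exponential service times of mean $1$. Each class faces a trunk reservation level $m=\lceil\log^2N\rceil$ on the resource of which it needs one unit.

Suppose that there is no advanced reservation, and start with $\lfloor N/2\rfloor$ class-$1$ requests in service. Let $Z$ be $\lfloor N/2\rfloor$ minus the number in service. Until a class-$2$ request is admitted, $Z$ rises at rate at most $N/2$ and, when positive, falls at rate $N$. Class $2$ is admitted only if $Z\ge m/2$, and each excursion from zero reaches that level with probability at most $2^{1-m/2}$. So, with probability tending to one, class $2$ is shut out for longer than any fixed power of $N$. By symmetry there is a second regime in which class $1$ is shut out.

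Now give both classes independent reservation times that are uniform on $[0,\log^3N/N]$. By Theorem~\ref{main}, after a bounded time each class has close to one third of its requests accepted, whatever the history.

Similarly, consider a complete graph on a fixed set of nodes, with capacity $\lfloor Nc\rfloor$ on every link. Let all pairs of nodes offer traffic with the same law and load $\rho$, and assume (A1) and (A2). Each request tries its direct link first and then any list of longer paths. If the links close, they all close at the same level. So a vanishing fraction of requests use a longer path, and each pair carries the load $\min\{\rho,c\}$ in the limit. No trunk reservation is needed for this.

\section{Applications in Revenue Management}\label{sec_rm}

Suppose that option $i$ of class $k$ pays $r_{ki}\ge0$ per unit of service time, with $r_{kn_k}=0$. Let $\mathcal{R}_N$ be the steady-state expected revenue rate.

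\begin{corollary}\label{revenue}
Under (A1) and (A2),
\begin{equation}\label{rev}
\lim_{N\to\infty}\frac{\mathcal{R}_N}{N}=\sum_{k=1}^M\lambda_k\,\EE\big[S_k\,r_{k,\sigma^*(k,D_k)}\big].
\end{equation}
The limit does not depend on the trunk reservation levels. In particular, take one resource, unit requests with reward rates $r_k$, a common law for $(D_k,S_k)$, and total load $\rho=\sum_k\rho_k>c$. Then the limit is $(c/\rho)\sum_kr_k\rho_k$.
\end{corollary}

\begin{proof}
For any $v$, the expected total service time of the deviating requests that start in a unit interval is at most $v\,\EE Z_N+N\int_{\{s>v\}}s\,\dd\nu$. Divide by $N$, and let first $N$ and then $v$ tend to infinity. This gives (\ref{rev}). In the special case the cutoff $h$ satisfies $\Lambda\,\EE[S\,\one\{D>h\}]=c$, so class $k$ carries the load $c\lambda_k/\Lambda=c\rho_k/\rho$.
\end{proof}

Without advanced reservation, a trunk reservation level that tends to infinity and is $o(N)$ is asymptotically optimal for two classes with exponential service times on one resource \citep[Section 3.1]{ZZ}. Corollary~\ref{revenue} shows that this fails in the standard model with advanced reservation. Take $c=\rho_1=r_1=1$, $\rho_2=K$ and $r_2=1/K$. Every trunk reservation level of size $o(N)$ earns $2/(K+1)$ in the limit. The class selection policy, which rejects class $2$ outright, earns $1$ by (\ref{rev}). The ratio tends to zero as $K$ grows. A small reserve cannot protect a valuable request from cheaper requests that book earlier, which supports the use of class selection by \cite{LS}.

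\section{Pricing Extensions}\label{sec_price}

\cite{LS} asked for a counterpart, with reusable resources, of the competition model of \cite{GH}. One difficulty is that a firm which cuts its price becomes overloaded and sends unserved customers to its rivals. Theorem~\ref{main} evaluates such deviations when prices are static.

Suppose that finitely many firms offer bundles and choose static prices from finite menus. Each price vector determines a list for every class, independently of $N$. Assume (A1) and (A2). Let $\mathcal{G}_N$ be the game whose payoffs are the steady-state revenue rates divided by $N$. Let $\mathcal{G}$ be the game in which a firm's payoff is the right side of (\ref{rev}), counting only its own bundles. Then $\mathcal{G}$ describes a deterministic market with \emph{perishable} stocks $c_j$, which are sold once to customers who arrive in decreasing order of $d$.

\begin{corollary}
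Every limit point of mixed Nash equilibria of $\mathcal{G}_N$ is a Nash equilibrium of $\mathcal{G}$. At any Nash equilibrium of $\mathcal{G}$, a firm can gain at most $o(1)$ by deviating in $\mathcal{G}_N$.
\end{corollary}

\begin{proof}
By Corollary~\ref{revenue}, the payoffs converge at each of the finitely many price vectors. They therefore converge uniformly over mixed strategies. Both statements follow by comparing the best-response inequalities of the two games.
\end{proof}

\section{Conclusion}\label{sec_con}

Under (A1) and (A2), a large loss network allocates its capacity in order of reservation time. Three questions remain open. (a) We do not treat atoms in the reservation distribution, so walk-in customers and the discrete model of \cite{LS} are not covered. A single atom reproduces the classical network with all its regimes, and a general theory would have to combine the two behaviors. (b) Theorem~\ref{sharp}(b) concerns bounded times. We do not know whether Theorem~\ref{main}(b) holds for constant or other lattice service times. (c) The constants $T_0$, $N_0$ and $\gamma$ come from a compactness argument, which gives no rate of convergence for the blocking probabilities.

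\section*{Appendix}
\subsection*{Proofs of Technical Lemmas}

\begin{proof}[Proof of Lemma \ref{conc}]
Each count $\Pi(G_{E,E'})$ is Poisson with mean at most $N\bnu(W_L)$. By the Chernoff bound, it differs from its mean by more than $\eta N$ with probability at most
\[
2\exp\Big(-\frac{\eta^2N}{2(\bnu(W_L)+\eta)}\Big).
\]
There are $2^{4L/\ell+4}$ pairs $(E,E')$. This number is $e^{o(N)}$, because $N\ell\to\infty$. A union bound gives the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{regular}]
(a) Neither $D_k$ nor $S_k$ has atoms. So for any box $B$ there are rational boxes $B^-\subset B\subset B^+$, with $B^-$ possibly empty, for which $\bnu(W_L\cap\{\omega\in B^+\setminus B^-\})$ is arbitrarily small. The discrepancy $\Delta_{L,B}$ is at most this number plus $\max\{\Delta_{L,B^-},\Delta_{L,B^+}\}$.

(b) Apply (a) with $E'=\RR$ and with $E$ the union of the cells in $(-L,L]$ whose count exceeds $N\ell\,\nu(B)$. Then apply it with $E$ the union of the remaining cells in $(-L,L]$. The sum in question is at most $2N\Delta_{L,B}$. For ends, exchange the roles of $E$ and $E'$, noting that $\bnu(\omega\in B,\ a+s\in I_n)=\ell\,\nu(B)$.

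(c) Approximate a bounded interval $I$ from inside and outside by unions of cells. By (a), $N^{-1}\Pi(I\times B)\to\bnu(I\times B)$ for every box $B$. Hence $N^{-1}\Pi\to\bnu$ vaguely. The measures $N^{-1}\Pi^i$ are dominated by $N^{-1}\Pi$, so they converge vaguely along a subsequence. Their limits sum to $\bnu$, and therefore have densities $x_i\ge0$ with $\sum_ix_i=1$.

Vague convergence gives the last statement for bounded $G$. For general $G\subset W_L$, note that $W_L\cap\{s\le v\}$ is bounded. By (a), $N^{-1}\Pi(W_L\cap\{s>v\})$ converges to $\bnu(W_L\cap\{s>v\})$, which tends to zero as $v\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{space}]
(a) For $\psi\in L^1(\bnu)$ we have $\int(T_\tau x)_i\,\psi\,\dd\bnu=\int x_i(a,\omega)\,\psi(a-\tau,\omega)\,\dd\bnu$. Translation is continuous in $L^1(\bnu)$ and $0\le x_i\le1$. So the shift is jointly continuous.

Let $x\in\XX$ and $\tau\in\RR$. In each run of a regular sequence with limit $x$, move the time origin to a multiple of $\ell$ within distance $\ell$ of $\tau$. Cells are mapped to cells. So $\Delta_{L,B}$ for the shifted run is at most $\Delta_{L',B}$ for the original run, for any integer $L'\ge L+|\tau|+1$. The shifted sequence is regular and has limit $T_\tau x$. Hence $\XX$ is invariant.

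By the Banach--Alaoglu theorem, it remains to show that $\XX$ is closed. Let $x^n\in\XX$ converge weak-$*$ to $x$, so that $x^n_i\bnu\to x_i\bnu$ vaguely. Fix a metric for vague convergence and an enumeration of the discrepancies of rational boxes. From a regular sequence with limit $x^n$, choose one run whose scale exceeds that of the previous choice and whose age is at least $n$. Choose it so that its first $n$ discrepancies are at most $1/n$ and each $N^{-1}\Pi^i$ is within $1/n$ of $x^n_i\bnu$. The chosen runs form a regular sequence with limit $x$.

(b) Fix $b\in\RR$. The set $\{a<b<a+s\}$ is open, and $Y_j(\infty,b)\le Nc_j$ in every run. Vague convergence therefore gives
\[
\int_{\{a<b<a+s\}}\sum_iA_{kij}\,x_i\,\dd\bnu\le c_j.
\]
The part of this integral with $d>H$ equals $c_j-c_j^\sigma(H)=c_j$. So the part with $d\le H$ vanishes for every $b$. Integrating over $b$ gives $\int_{\{d\le H\}}s\sum_iA_{kij}\,x_i\,\dd\bnu=0$. Since $s>0$ almost everywhere, the statement follows.
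\end{proof}

\end{document}
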